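# Successive Halving and Instance-Optimal Collision Finding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the question of whether structural knowledge of a function speeds up black-box search, we study collision finding as a bandit problem with non-stochastic arms. Ben-Eliezer, Grossman and Naor showed that knowing a function $f:[n]\to[n]$ up to relabeling can save a factor of $\Omega(\log n)$ in queries. They conjectured that it never saves more, and made the same conjecture for finding a claw in a graph. We prove both conjectures. If an algorithm tailored to the input succeeds with probability $1/2$ in $q$ queries, then a version of Successive Halving that knows nothing about the input succeeds in $O(q\log 2q)$ expected queries. The earlier guarantees we know of stop at about $q=\sqrt n$, while ours holds for every $q$.

## 1 Introduction

Finding a collision, a pair $u\ne v$ with $f(u)=f(v)$, is a basic task in cryptanalysis. Generic methods pick random starting points and iterate $f$ from each, and the best way to divide queries among these walks depends on $f$. Some functions call for many short walks and others for a few long ones. An attacker who knows the *shape* of $f$, meaning its graph with the labels erased, can tune the division and revise it as answers arrive. This raises a question: *can one algorithm, given no information, compete with every such attacker on every function?*

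Ben-Eliezer, Grossman and Naor (2025) proved that an overhead of $\Omega(\log n)$ is unavoidable and conjectured that $O(\log n)$ suffices. They did the same for finding a claw, that is, a vertex of degree at least three in a graph. For several similar tasks, such as finding a fixed point or a 3-collision, they showed that the overhead is polynomial.

We phrase our algorithm in the bandit language of Jamieson and Talwalkar (2016). They observed that Successive Halving can be analyzed on arms whose outcomes are arbitrary fixed sequences, using an envelope that appears in the analysis but is never given to the algorithm. Ignorance of the envelope costs one factor of the number of rounds. Walks in a fixed function are arms of this kind. To prove the conjectures, we must meet two challenges:

1. Walks may close into cycles. The cost of reaching a given depth therefore depends on the unknown cycle structure.
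2. After about $\sqrt n$ queries, walks run into the starting points of other walks. These *merges* are not collisions, but they give the attacker information and free progress.

We handle the first with an envelope for the cost of depth, and the second with a switching argument that gives every query a weight.

Section 2 states the problem and reviews earlier work. Section 3 presents the algorithm and settles the collision conjecture, and Section 4 settles the claw conjecture. Proofs are in the appendix.

## 2 Collision finding with a known shape

> **Collision problem**
> **input:** a function $f:V\to V$ with $|V|=n$, and a hidden bijection $\pi:V\to[n]$
> **for** $\tau=1,2,\dots$
>   the algorithm names a label $\pi(u_\tau)$ and receives $\pi(f(u_\tau))$
>   it succeeds once it has queried both points of a collision

We compare two kinds of algorithm.

**Shape-aware:** the algorithm may depend on $f$, but not on $\pi$.

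**Shape-blind:** the algorithm may depend only on $n$.

For $f$ with a collision, let $q^*(f)$ be the least $q$ such that some shape-aware algorithm succeeds within $q$ queries with probability at least $1/2$, when $\pi$ is uniformly random. If a shape-aware algorithm has expected cost at most $c$ under every labeling, then $q^*\le 2c$ by Markov's inequality. A shape-blind algorithm with expected cost $O(q^*\log n)$ therefore proves the conjecture. Functions without collisions pose no difficulty: an algorithm that is correct on all inputs must read all $n$ values, and ours stops after $O(n)$ queries.

We regard each $x\in V$ as an arm whose $t$th pull queries $f^{t-1}(x)$. Its first $d$ pulls query the *walk*
$$W(x,d)=(x,f(x),\dots,f^{d-1}(x)).$$
The *lifetime* $r(x)$ is the length of the cycle through $x$, or $\infty$ if $x$ lies on no cycle. After $r(x)$ pulls the arm has returned to its start, and we call it *closed*.

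### 2.1 Related work

Instance optimality is due to Fagin, Lotem and Naor (2003). Grossman, Komargodski and Naor (2020) developed the version in which the competitor holds an unlabeled copy of the input.

The closest work is that of Ben-Eliezer, Grossman and Naor. They proposed an "all-scales" algorithm, which runs walks of every dyadic length in parallel. They proved that its overhead for claws is $O(\log n)$ on inputs whose shape-aware cost is $O(\sqrt{n/\log n})$, a range in which merges are rare. We also recall a follow-up by Ben-Eliezer, Grossman, Rozhoň and Tětek that treats collisions below the birthday threshold $\sqrt n$. We have not been able to check that reference, and nothing here depends on it.

| Source | Problem | Shape-aware cost $q$ | Overhead |
|---|---|---|---|
| Ben-Eliezer, Grossman, Naor | both | worst case | $\Omega(\log n)$ |
| Ben-Eliezer, Grossman, Naor | claws | $O(\sqrt{n/\log n})$ | $O(\log n)$ |
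| Theorems 3 and 4 | both | any | $O(\log 2q)$ |

Successive Halving was introduced for stochastic bandits by Karnin, Koren and Somekh (2013). Equal effort at every scale also underlies the restart strategy of Luby, Sinclair and Zuckerman (1993) and the hyperbolic dovetailing of Kirkpatrick (2009). Our algorithm is a close relative of these and of the all-scales algorithm. The main new step is the bound on shape-aware algorithms, which uses the switching method from combinatorial enumeration (see McKay and Wormald, 1990).

## 3 Proposed algorithm and analysis

The algorithm doubles the depth in each round while holding the budget fixed, so the number of arms it can serve typically halves. Closed arms drop out, and open arms are served in the order drawn. The last round has a larger budget.

> **Successive Halving for collisions**
> **input:** $q=2^R$. Put $h=R+1$, and let $C$ be a large absolute constant.
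> **initialize:** draw arms $x_1,x_2,\dots$ independently and uniformly, as needed.
> **for** $k=0,1,\dots,R$
>   set $b_k=Cq$ if $k<R$, and $b_R=Cqh$
>   for $i=1,2,\dots$, bring arm $x_i$ up to $2^k$ pulls, or until it closes
>   end the round after $b_k$ new queries (stored answers are free)
> **halt** as soon as a collision is found or the whole input has been read.

The input $q$ is removed by the doubling trick, that is, by independent runs with $q=1,2,4,\dots$

### 3.1 Analysis of Successive Halving

One run makes at most $\sum_k b_k\le 2Cqh$ queries. To describe what they achieve, fix $\eta=10^{-4}$ and define
$$V_t=\{x:r(x)\ge t\},\qquad N(t)=|V_t|.$$
If $N(1)<qh/\eta$, the last round can afford to read the whole input. In Theorems 1 and 2 we therefore assume $N(1)\ge qh/\eta$. Let $T$ be the largest $t\le q$ such that
$$N(t)\ge qh/\eta\qquad\text{and}\qquad qN(t)\ge N(1)+\dots+N(t).\tag{1}$$
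Both inequalities then hold for all $t\le T$. The *envelope* is
$$S(d)=\sum_{t\le\min(d,T)}N(t).$$
For $d\le T$, it is the number of pulls needed to take every arm to depth $d$ or to closure. Since $N$ is non-increasing, $S(2d)\le 2S(d)$.

Identify a pair $(x,d)$, where $1\le d\le q$, with the walk $W(x,d)$. Define a measure $\lambda$ on these walks by
$$\lambda\big(\{x\}\times\{d,\dots,q\}\big)=\frac{q}{S(d)}.\tag{2}$$

**Theorem 1** (Successive Halving: sufficiency). *For every $K\ge1$ and every sufficiently large $C=C(K)$, a run can be coupled with a Poisson process of walks of intensity $K\lambda$ so that the following holds with probability at least $7/8$. The run either halts early or queries every point of every walk in the process.*

The algorithm never estimates $N$, $T$ or $S$. Its allocation follows the envelope because closed arms and stored answers cost nothing.

**Example 1.** If $f$ has no cycle shorter than $q$, then $S(d)=nd$. On the order of $q/d$ arms reach depth $d$, which is the usual profile of Successive Halving. If instead all but $q$ points are fixed, then $S(d)=n$, and on the order of $q$ arms are followed to depth $q$ or to closure.

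### 3.2 Comparison to a shape-aware strategy

The next result says that adaptivity and knowledge of $f$ cannot do much better than the independent walks described by $\lambda$.

**Theorem 2** (Shape-aware strategies: necessity). *If $q\ge q^*(f)$, then the union of the walks in a Poisson process of intensity $2\lambda$ contains a collision with probability at least $\eta/4$.*

The idea of the proof is as follows. Each query extends a known path, say one with $t$ vertices. Give the query weight $N(t)$ and credit that weight to the first vertex of the path. The path could equally well have been in about $N(t)$ other places, so each vertex receives expected credit $O(q)$.

However a path was assembled by merges, its $j$th vertex was queried as the end of a path with at most $j$ vertices. A path with $t$ vertices therefore holds total credit at least $S(t)$. Together these facts let us replace the attacker by a fractional family of walks whose mean is $O(\lambda)$.

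Combining the two theorems gives the main result.

**Theorem 3.** *For every $f$ that has a collision, Successive Halving with the doubling trick finds one in $O(q^*(f)\log 2q^*(f))$ expected queries. In particular, collision finding is $O(\log n)$-instance optimal.*

By the lower bound of Ben-Eliezer, Grossman and Naor, the worst-case overhead is thus $\Theta(\log n)$.

**Example 2.** A uniform allocation, which takes all arms to one depth $d$, can lose a polynomial factor. Let $f_1$ be a path of $\sqrt n$ points leading into a fixed point, with all other points fixed. Let $f_2$ have $\sqrt n$ components of the form $a\to b\to b$, with all other points on one cycle. Both have $q^*=O(\sqrt n)$.

On $f_1$, some arm must start among the last $d$ points of the path, which takes $\Omega(n/d)$ queries. On $f_2$, typically $\Omega(\sqrt n)$ arms land on the long cycle first, which takes $\Omega(\min(d\sqrt n,n))$ queries. Every $d$ thus costs $\Omega(n^{3/4})$ on one of the two, while Successive Halving costs $O(\sqrt n\log n)$ on both.

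## 4 Claw detection in graphs

Now the input is a simple graph on $n$ vertices, accessed through degree and neighbor queries. The goal is to see a *claw*, a vertex of degree at least three. A labeling assigns names to the vertices and an order to each adjacency list, and $q^*(G)$ is defined as before.

It is convenient to count two kinds of step.

- A *pick* names a vertex and reveals its degree.
- An *extension* crosses an edge from a vertex already seen. It reveals the other endpoint, that endpoint's degree, and the position of the edge in that endpoint's list.

Until a claw is seen, steps and ordinary queries simulate each other at constant cost. We therefore measure everything in steps.

### 4.1 Posing as a problem with non-stochastic arms

An arm is a vertex together with a bit, so there are $2n$ arms. The first pull inspects the vertex and its neighbors, which takes at most three steps. If the vertex does not have degree two, the arm closes. Otherwise the bit selects a direction, and each later pull crosses one more edge. The arm closes on returning to its start or on reaching a vertex whose degree is not two.

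The algorithm now halts when it has seen a claw or seen every vertex. We define $r$, $N$, $T$, $S$ and $\lambda$ from these arms exactly as before. Theorem 1 remains valid, and its proof covers both settings.

**Theorem 4.** *For every graph $G$ that has a claw, Successive Halving with the doubling trick finds one in $O(q^*(G)\log 2q^*(G))$ expected queries. In particular, claw detection is $O(\log n)$-instance optimal.*

## 5 Future directions

Our theorems concern attackers with constant success probability. For cryptographic use, one would like to match a small success probability $\varepsilon$, up to a constant factor, with the same overhead. Our algorithm also stores every answer, and we do not know what is possible with little memory. Finally, the proof uses the enlarged last round, so it does not decide whether the unmodified all-scales algorithm has overhead $O(\log n)$ for collisions.

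## Appendix A. Proof of Theorem 1

Give every arm an independent unit-rate Poisson process of arrival times $a>0$. Listed by arrival time, the arms are independent and uniform, so we may take them to be the algorithm's arms. Assign to each arrival with $a\le Kq/S(1)$ the depth
$$d(a)=\max\{d\le q:\ a\le Kq/S(d)\}.$$
By (2), the resulting walks form a Poisson process of intensity $K\lambda$.

Put $a_k=2Kq/S(2^k)$. An arrival with $2^{k-1}<d(a)\le2^k$ has $a\le a_k$. Moreover, $a_k=a_R$ whenever $2^k\ge T$. It therefore suffices that round $k$ serves all arrivals up to time $a_k$, for $k=R$ and for each $k<R$ with $2^k\le T$. In either setting a pull costs at most three queries.

**Early rounds.** Let $k<R$ and $2^k\le T$. The number of pulls required is at most
$$Y_k=\sum_{(x,a):\,a\le a_k}\min(2^k,r(x)).$$
This compound Poisson variable has mean $a_kS(2^k)=2Kq$ and variance at most $2^k\cdot2Kq$. For $C>6K$, Chebyshev's inequality gives
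$$\sum_k\Pr(3Y_k\ge Cq)\le\sum_{k<R}\frac{2^k\cdot 2Kq}{(C/3-2K)^2q^2}\le\frac{2K}{(C/3-2K)^2}.$$

**The last round.** The number of pulls up to depth $T$ is $Y=\sum_{a\le a_R}\min(T,r(x))$, which has mean $2Kq$. If $T=q$, there are no other pulls. Otherwise one of the conditions in (1) fails at $T+1$.

Suppose the second condition fails. Then $qN(T+1)<S(T)+N(T+1)\le2S(T)$. The expected number of deeper pulls is thus at most $a_RN(T+1)q\le4Kq$.

Suppose instead that $N(T+1)<qh/\eta$. Here we use the stored answers.

- For functions, a point outside $V_{T+1}$ lies on a cycle of length at most $T$. An arm $x$ visits at most $\min(T,r(x))$ such points. So at most $Y+N(T+1)$ distinct points are queried.
- For graphs, an edge crossed by a pull deeper than $T$ is also crossed by pull $T+1$ of some arm, namely the one starting at the appropriate later point of the same walk. There are at most $N(T+1)$ such edges.

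In all cases the expected number of queries required is at most $18Kq+qh/\eta$. By Markov's inequality, it reaches $Cqh$ with probability at most $(18K+1/\eta)/C$. For large $C$, the failure probabilities sum to at most $1/8$. ∎

## Appendix B. Proof of Theorem 2

Assume that the Poisson process of intensity $2\lambda$ contains a collision with probability less than $\eta/4$. We show that every shape-aware algorithm with $q$ queries succeeds with probability less than $1/2$.

### B.1 Random walks rarely meet

Two sets of points *clash* if some $u$ in the first and $v$ in the second satisfy $u\ne v$ and $f(u)=f(v)$. We use the following fact.

**(∗)** If $W(x,t)$ and $W(x',t')$ intersect, then either one contains the start of the other, or $W(x,t-1)$ and $W(x',t'-1)$ clash.

To see this, take $f^i(x)=f^j(x')$ with $i<t$, $j<t'$ and $i+j$ minimal. If $i,j\ge1$, the two preceding points are distinct and collide.

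Let $U$ be the set of walks $w$ that clash with themselves or satisfy $\lambda\{w':w'\text{ clashes with }w\}>1$. Let $F$ be the set of ordered clashing pairs of walks outside $U$.

**Lemma 1.** *We have $\lambda(U)\le\eta$ and $(\lambda\otimes\lambda)(F)\le\eta$.*

*Proof.* Split the process into two independent copies of intensity $\lambda$. If $\lambda(U)>\eta$, the first copy contains a walk of $U$ with probability at least $\eta/2$. That walk clashes with itself or with the second copy with probability at least $1-1/e$. This contradicts our assumption.

Next let $m=(\lambda\otimes\lambda)(F)$, and let $X$ count the pairs in $F$ whose first walk is in the first copy and whose second walk is in the second. Then $\mathbb EX=m$. Each walk outside $U$ clashes with mass at most one, so $\mathbb EX^2\le m^2+3m$. Hence $\Pr(X>0)\ge m/(m+3)$, which is at least $\eta/4$ if $m>\eta$. ∎

Call $Q\subseteq V$ *quiet* if $|Q|\le q$ and
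$$\lambda\{w\notin U:\ w\text{ clashes with }Q\}\le1/50.$$
Call a walk *clear of $(Q,y)$* if it clashes neither with itself nor with $Q$, its start is not in $f(Q)$, and it does not contain the point $y$.

**Lemma 2.** *Let $t,t'\le T$, and let $x\in V_t$ and $x'\in V_{t'}$ be independent and uniform.*

*(a) $W(x,t)$ and $W(x',t')$ intersect with probability at most $5\eta$.*

*(b) For every quiet $Q$ and every $y$, the walk $W(x,t)$ is clear of $(Q,y)$ with probability at least $0.95$.*

*Proof.* By (1), the restriction of $\lambda$ to $V_t\times\{t,\dots,q\}$ has mass $qN(t)/S(t)\ge1$. Normalizing it shows that $W(x,t)$ can be extended to a random walk $w$ whose law is at most $\lambda$. Extend $W(x',t')$ to $w'$ in the same way, independently.

(a) A clash implies $w\in U$, $w'\in U$ or $(w,w')\in F$, so it has probability at most $3\eta$. Each start lies on the other walk with probability at most $q/N(T)\le\eta$. Now apply (∗).

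(b) A clash with itself or with $Q$ has probability at most $\eta+1/50$. Also $\Pr(x\in f(Q))\le\eta$. Part (a) with $t'=t$ gives $\Pr(y\in W(x,t))^2\le5\eta$. The total is at most $2\eta+1/50+\sqrt{5\eta}<0.05$. ∎

### B.2 Paths and good queries

Since $\pi$ is uniform, we may assume that the algorithm is deterministic and makes exactly $q$ distinct queries $u_1,\dots,u_q$. Put $Q_\tau=\{u_1,\dots,u_\tau\}$. The edges $u\to f(u)$ with $u\in Q_\tau$ are *explored* at time $\tau$.

Suppose $Q_{\tau-1}$ contains no collision. Then the component of $u_\tau$ in the explored graph at time $\tau-1$ is a path ending at $u_\tau$, possibly a single point. Write it as
$$P_\tau=W(z_\tau,t_\tau),\qquad t_\tau\le q.$$
For $\sigma<\tau$, the path $P_\sigma$ is either disjoint from $P_\tau$ or a strictly shorter subpath of it.

For $t\le T$, say that $x\in V_t$ is *blocked at length $t$ and time $\tau$* if $W(x,t)$ has some $P_\sigma$ with $\sigma\le\tau$ as its final segment. Let $B_t(\tau)$ be the number of such $x$. Call time $\tau$ *safe* if

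- **(S1)** $Q_\tau$ contains no collision;
- **(S2)** $Q_\tau$ is quiet;
- **(S3)** $\sum_{t\le T}B_t(\tau)/(tN(t))\le1/20$.

Time $0$ is safe, and every time before a safe time is safe. Call query $\tau$ *good* if time $\tau-1$ is safe, $t_\tau\le T$, and $B_{t_\tau}(\tau-1)\le N(t_\tau)/10$. Its *weight* $\psi_\tau$ is $N(t_\tau)$ if it is good and $0$ otherwise. Expressions involving a query of weight zero are read as zero.

### B.3 Switching

**Lemma 3.** *For all points $y,y'$ and all $\sigma\ne\tau$,*
$$\mathbb E\big[\psi_\tau\mathbf 1\{z_\tau=y\}\big]\le2,\qquad \mathbb E\big[\psi_\sigma\psi_\tau\mathbf 1\{z_\sigma=y',\ z_\tau=y,\ P_\sigma\cap P_\tau=\emptyset\}\big]\le2.$$

*Proof.* Call a walk $P'=W(x,t_\tau)$ a *target* for query $\tau$ if, at time $\tau-1$:

1. its points are distinct and lie outside $P_\tau$;
2. no explored edge enters it from outside;
3. its last point has not been queried.

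Given a target, let $s$ be the involution that exchanges $P_\tau$ and $P'$ point by point, in order, and fixes all other points. Every explored edge that touches either path joins two consecutive points of that path. Hence $f(s(u))=s(f(u))$ for all $u\in Q_{\tau-1}$.

It follows that the labeling $\pi\circ s$ gives the same first $\tau-1$ answers as $\pi$, so the algorithm names the same label next. Under $\pi\circ s$, the explored graph at every time up to $\tau-1$ is the image under $s$ of the original one. The path of query $\tau$ is now $P'$.

*Good queries have many targets.* Let query $\tau$ be good. Suppose $t\le T$, $x\in V_t$, and $W(x,t)$ is clear of $(Q_{\tau-1},z_\tau)$.

Its points are distinct, because $r(x)\ge t$ and it does not clash with itself. It is disjoint from $P_\tau$ by (∗). No explored edge enters its start, and an explored edge into any later point must come from the preceding point, since there is no clash with $Q_{\tau-1}$. If its last point is some $u_\sigma$ with $\sigma<\tau$, then tracing $P_\sigma$ backwards shows that $P_\sigma$ is a final segment of the walk, so $x$ is blocked.

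Take $t=t_\tau$. By Lemma 2(b) and the definition of a good query, all but a fraction $0.05+0.1$ of the points of $V_{t_\tau}$ start a target.

*First inequality.* Fix $\tau$ and $y$. Consider the pairs $(\pi,P')$ for which query $\tau$ is good, $z_\tau=y$, and $P'$ is a target. The map $(\pi,P')\mapsto\pi\circ s$ is injective. Indeed, running the algorithm under $\pi\circ s$ identifies $P'$ and its length, and together with $y$ these determine $s$. So there are at most $n!$ pairs. Each relevant $\pi$ appears in at least $\psi_\tau/2$ of them, which proves the inequality.

*Second inequality.* By symmetry take $\sigma<\tau$. Fix $\pi$ for which both queries are good and the event in the indicator holds. Draw $x''\in V_{t_\sigma}$ and $x'\in V_{t_\tau}$ independently and uniformly, and put $P''=W(x'',t_\sigma)$ and $P'=W(x',t_\tau)$. We require that:

- $P''$ is a target for $\sigma$, and $P'$ is a target for $\tau$;
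- $P''$ avoids $P_\tau$, and $P'$ avoids $P_\sigma$;
- $P''$ and $P'$ are disjoint.

The second requirement holds if $P''$ is clear of $(Q_{\tau-1},z_\tau)$ and $P'$ is clear of $(Q_{\sigma-1},z_\sigma)$. By Lemma 2, the total failure probability is at most $0.3+0.1+5\eta<1/2$. So at least $\psi_\sigma\psi_\tau/2$ choices satisfy all three requirements.

For such a choice, let $s'$ exchange $P_\tau$ with $P'$, and let $s''$ exchange $P_\sigma$ with $P''$. The map $s'$ fixes $P_\sigma$ and $P''$ pointwise. Thus under $\pi\circ s'$, query $\sigma$ still has path $P_\sigma$, and $P''$ is still a target for it.

The map $(\pi,P'',P')\mapsto\pi\circ s'\circ s''$ is injective. Running the algorithm to query $\sigma$ identifies $P''$, which with $y'$ determines $s''$. After undoing $s''$, running it to query $\tau$ identifies $P'$, which with $y$ determines $s'$. So there are at most $n!$ triples, and the inequality follows. ∎

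Define the credit of a point, and a random measure on walks, by
$$\Psi_y=\sum_\tau\psi_\tau\mathbf 1\{z_\tau=y\},\qquad \mu_\tau=\frac{\psi_\tau}{q}\,\lambda\big|_{\text{walks starting at }z_\tau},\qquad \mu=\sum_\tau\mu_\tau.$$
Also let $\mu^{(2)}=\sum\mu_\sigma\otimes\mu_\tau$, where the sum is over ordered pairs of good queries with disjoint paths. Lemma 3 gives
$$\mathbb E\Psi_y\le2q,\qquad\mathbb E\mu\le2\lambda,\qquad\mathbb E\mu^{(2)}\le2\,\lambda\otimes\lambda.\tag{3}$$

### B.4 Covering the queries

Let $I_\tau$ be the set of queries, up to and including $\tau$, made at points of $P_\tau$. There is exactly one for each point.

**Lemma 4.** *Suppose time $\tau-1$ is safe, and put $L=\min(t_\tau,T)$. Let $J$ be the set of $j\le L$ for which the query at the $j$th point of $P_\tau$ is good.*

*(a) For every non-negative, non-increasing sequence $(c_j)$, we have $\sum_{j\in J}c_j\ge\frac12\sum_{j\le L}c_j$.*

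*(b) We have $\sum_{\sigma\in I_\tau}\mu_\sigma\{w:u_\tau\in w\}\ge1/2$.*

*Proof.* Call a length $t\le T$ *bad* if $B_t(\tau-1)>N(t)/10$. By (S3), $\sum_{t\text{ bad}}1/t\le1/2$.

Fix $j\le L$, and consider the queries at the first $j$ points of $P_\tau$. Their paths lie within those $j$ points. If such a query is not good, the length of its path is bad, because $B_t$ is non-decreasing in time. Paths of equal length belonging to different queries are disjoint, so at most $j/t$ of them have length $t$. Hence at most $j/2$ of these queries are not good. This holds for every $j\le L$, and summation by parts gives (a).

For (b), the query $\sigma$ at the $j$th point has $t_\sigma\le j$. So $\psi_\sigma\ge N(j)$ when $j\in J$, and (a) gives $\sum_{\sigma\in I_\tau}\psi_\sigma\ge S(t_\tau)/2$. Each $z_\sigma$ lies on $P_\tau$, so every walk from $z_\sigma$ of depth at least $t_\tau$ contains $u_\tau$. By (2), these walks have $\mu_\sigma$-mass $\psi_\sigma/S(t_\tau)$. Summing over $\sigma$ proves (b). ∎

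### B.5 All times are safe

Let $D$ be the set of points on no cycle. It is non-empty because $f$ has a collision, and $N(t)\ge|D|$ for all $t$. Define
$$Z=\frac{qh}{N(T)}+\frac{2}{N(T)\,|D|}\sum_{x\in D}\ \sum_{j\le T}\frac{\Psi_{f^{j-1}(x)}}{j}.$$
Since $\sum_{j\le T}1/j\le h$, conditions (1) and (3) give $\mathbb EZ\le5\eta$. Consider the event
$$\mu(U)\le\tfrac14,\qquad(\mu\otimes\lambda)(F)\le\tfrac1{200},\qquad Z\le\tfrac1{20},\qquad\mu^{(2)}(F)<\tfrac1{16}.\tag{4}$$
By Lemma 1, (3) and Markov's inequality, it fails with probability at most $(8+400+100+32)\eta<1/2$.

We show by induction that on this event every time is safe. Suppose time $\tau-1$ is safe. Lemma 4(b) and the bound on $\mu(U)$ give, for every $\sigma\le\tau$,
$$\sum_{\sigma'\in I_\sigma}\mu_{\sigma'}\{w\notin U:\ u_\sigma\in w\}\ge\tfrac14.\tag{5}$$

**(S1).** Suppose $f(u_\sigma)=f(u_\tau)$ for some $\sigma<\tau$. We claim that every $\tau'\in I_\tau$ that contributes a positive term to (5) for $u_\tau$ has $P_{\tau'}\cap P_\sigma=\emptyset$.

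This is immediate if $P_\sigma$ and $P_\tau$ are disjoint. Otherwise $P_\sigma\subset P_\tau$. If $P_{\tau'}$ meets $P_\sigma$, then $z_{\tau'}$ lies on $P_\tau$ at or before $u_\sigma$. Every walk from $z_{\tau'}$ that contains $u_\tau$ then also contains $u_\sigma$, so it belongs to $U$. This proves the claim.

Every $\sigma'\in I_\sigma$ has $P_{\sigma'}\subseteq P_\sigma$, and every walk through $u_\sigma$ clashes with every walk through $u_\tau$. Multiplying the two instances of (5) therefore gives $\mu^{(2)}(F)\ge1/16$, contrary to (4).

**(S2).** Suppose $w'\notin U$ clashes with $Q_\tau$ through the point $u_\sigma$. Then $w'$ clashes with every walk containing $u_\sigma$. By (5), the total $\lambda$-mass of such $w'$ is at most $4(\mu\otimes\lambda)(F)\le1/50$.

**(S3).** If $x$ is blocked at length $t$, then $f^{t-1}(x)\in Q_\tau$. The map $f^{t-1}$ is injective on points that lie on cycles, so at most $q$ such points are blocked at each length. They contribute at most $qh/N(T)$ to the sum in (S3).

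Now fix $x\in D$ and write $y_j=f^{j-1}(x)$. Call an interval $[a,b]\subseteq[1,T]$ an *occurrence* if $(y_a,\dots,y_b)=P_\sigma$ for some $\sigma\le\tau$. Every length at which $x$ is blocked is the right end of an occurrence. The paths $P_\sigma$ have distinct points and are nested or disjoint, so occurrences are also nested or disjoint.

For a maximal occurrence $[a,b]$, Lemma 4(a) gives
$$\sum_{t=a}^b\frac1t\ \le\ 2\sum_{\substack{t\in[a,b]\\ \text{query at }y_t\text{ good}}}\frac1t\ \le\ \frac2{N(T)}\sum_{j=a}^b\frac{\Psi_{y_j}}j.$$
The second inequality holds because a good query at $y_t$ credits at least $N(T)$ to some $y_j$ with $a\le j\le t$. Sum over the maximal occurrences and over $x\in D$, and use $N(t)\ge|D|$. The sum in (S3) is then at most $Z\le1/20$.

Thus time $q$ is safe on the event (4). The algorithm succeeds with probability less than $1/2$, which contradicts $q\ge q^*(f)$. ∎

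## Appendix C. Proof of Theorem 3

Take $K=2\lceil12/\eta\rceil$, and take $C\ge2/\eta$ large enough for Theorem 1. Consider a run with $q\ge q^*$.

If $N(1)<qh/\eta$, the last round has enough budget to read the whole input, so the run succeeds. Otherwise, view the process of intensity $K\lambda$ as $K/2$ independent processes of intensity $2\lambda$. By Theorem 2 it contains a collision with probability at least $1-(1-\eta/4)^{K/2}\ge7/8$. By Theorem 1 the run succeeds with probability at least $3/4$.

Let $q_0<2q^*$ be the first power of two that is at least $q^*$. The runs before $q_0$ cost $O(q_0\log2q_0)$ in total. The remaining runs have expected total cost at most
$$\sum_{i\ge0}4^{-i}\cdot2C\,2^iq_0\,(\log_2q_0+i+1)=O(q_0\log2q_0).$$
Finally, $q^*\le n$. ∎

## Appendix D. Proof of Theorem 4

Assume $N(1)=2n\ge qh/\eta$, since otherwise the last round can afford to see every vertex. Let $\omega$ be the $\lambda$-mass of the pairs $(x,d)$ for which the first $d$ pulls of arm $x$ see a claw. We show that every shape-aware algorithm with $q$ steps succeeds with probability at most $18\omega$.

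We may assume that the algorithm is deterministic, picks only unseen vertices, and crosses only unexplored edges. It sees at most $q$ vertices, so each pick hits any given vertex with probability at most $1/(n-q)\le2/n$.

**Credits.** A *$t$-segment* is a run of $t$ distinct consecutive vertices of degree two, together with a direction. It has an entry edge and an exit edge, and it is determined by $t$ and its directed exit edge. There are exactly $N(t+1)$ such segments.

Give credit $N(1)=2n$ to each picked vertex. Next consider an extension from an explored component that consists only of degree-two vertices. That component is a $t$-segment $P$ for some $t$, directed so that the extension crosses its exit edge. If $t+1\le T$, give credit $N(t+1)$ to the last vertex of $P$. Let $\Psi_y$ be the total credit of $y$.

For such an extension, at most $4q\le N(t+1)/2$ of the $t$-segments have a first or last vertex that has been seen. Let $P'$ be any of the others. Its entry and exit edges are unexplored. It is also disjoint from $P$, because an intersecting segment of the same length would have an end in $P$.

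Exchange the vertex names and list positions of $P$ and $P'$, respecting their directions. All earlier answers are unchanged, and the current component becomes $P'$. For a fixed step and a fixed directed exit edge of $P$, the new labeling determines $P'$ and $t$, and hence $P$ and the old labeling.

As in Lemma 3, the expected credit from this step and this directed edge is therefore at most $2$. A degree-two vertex has two outgoing directed edges, so
$$\mathbb E\Psi_y\le2n\cdot\frac{2q}n+2\cdot2q=8q.\tag{6}$$

**Covering.** When a $t$-segment $P$ is extended, its credit, including that step, satisfies
$$\sum_{y\in P}\Psi_y\ge S(t+1).\tag{7}$$
Indeed, some vertex of $P$ was picked, which contributes $N(1)$. There have also been $t$ extensions from within $P$.

For each $j\le t$, at least $j$ of these extensions came from components with at most $j$ vertices. This is clear for $j=t$. For $j<t$, consider the first component inside $P$ to exceed $j$ vertices. It has at least $j$ edges, and all were crossed from components with at most $j$ vertices. So the $j$th smallest of the $t$ component sizes is at most $j$, and (7) follows because $N$ is non-increasing.

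**Reaching a claw.** A *thread* is a component of the subgraph induced by the degree-two vertices. It is *live* if it is adjacent to a claw. Let $A$ consist of the claws and of the leaves adjacent to a claw or to a live thread. To succeed, the algorithm must see a vertex of $A$.

Let $n_1$ be the number of vertices that are claws or adjacent to claws. Each live thread contains such a vertex and is adjacent to at most one leaf, so $|A|\le n_1$. First pulls alone show that $\omega\ge2n_1q/S(1)=n_1q/n$. Hence some pick hits $A$ with probability at most $2q|A|/n\le2\omega$.

Otherwise the first vertex of $A$ is seen by leaving a live thread through one of its two ends. Fix a live thread with $L$ vertices and one of its ends, and number the vertices $y_1,y_2,\dots$ from that end. The neighbors beyond both ends lie in $A$ and are still unseen. So the component being extended is a segment $\{y_1,\dots,y_t\}$ with $t\le\min(L,q-1)$.

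By (7), this event implies $\sum_{j\le\min(L,q-1)}\Psi_{y_j}/S(j+1)\ge1$. By (6), its probability is at most
$$8\sum_{j\le\min(L,q-1)}\frac q{S(j+1)}.$$
The bound is the same for both ends, and at least one end leads to a claw. The arm that starts at the $j$th vertex from that end and heads towards it sees the claw within $j+1$ pulls. It therefore contributes at least $q/S(j+1)$ to $\omega$. Summing over both ends of all live threads gives at most $16\omega$, so the success probability is at most $18\omega$.

**Conclusion.** If $q\ge q^*(G)$, then $\omega\ge1/36$. With $K$ as in Appendix C, the Poisson process of intensity $K\lambda$ contains a walk that sees a claw with probability at least $1-e^{-K/36}\ge7/8$. By Theorem 1 the run succeeds with probability at least $3/4$. The doubling argument of Appendix C completes the proof. ∎
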